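# Error Feedback Revolutions: From the Mean of Smoothness Constants to Smoothness in the Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback makes distributed gradient descent converge under biased compression, and EF21 is one of its best understood forms. By cloning clients, Richtárik, Gasanov and Burlachenko (2024) showed that the complexity of EF21 depends on the arithmetic mean $L_{\rm AM}$ of the local smoothness constants rather than on their quadratic mean. In this work we ask where such improvements end: which smoothness constant does EF21 need on a *given* problem? Our answer is
$$\Lambda=\sup_{x\ne y}\ \frac1n\sum_{i=1}^n\frac{\|\nabla f_i(y)-\nabla f_i(x)\|}{\|y-x\|}.$$
We first show that the best possible cloning attains $\Lambda$ up to a factor $\sqrt{\pi/2}$ on quadratics, but can miss it by $\sqrt n$ in general. We then let the cloning change in every round, inside the proof only. This replaces $L_{\rm AM}$ by $\Lambda$ in the theory of the unmodified method, a gain of up to a factor $n$. Finally, we prove that on **every** problem with a convex objective, our stepsize is within a factor $2$ of the threshold at which contractive compressors, helped by linear terms in the losses, can make EF21 fail. The theory extends to nonconvex objectives, to client-specific compressors, and to losses with kinks, for which $L_{\rm AM}=\infty$.

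## 1 Introduction

In distributed and federated training, $n$ clients and a server cooperate to solve
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$
where only client $i$ has access to $f_i$. Since sending $d$-dimensional vectors is expensive, the clients compress their messages. This forces a smaller stepsize, and hence more rounds. We determine how much smaller the stepsize of EF21 has to be.

### 1.1 Communication compression

**Definition 1 (Contractive compressors).** For $\alpha\in(0,1]$, the class $\mathbb C(\alpha)$ consists of the possibly random maps $\mathcal C:\mathbb R^d\to\mathbb R^d$ with $\mathbb E\|\mathcal C(z)-z\|^2\le(1-\alpha)\|z\|^2$ for all $z$.

For example, Top$K$, which keeps the $K$ entries of largest magnitude, lies in $\mathbb C(K/d)$. We write
$$q:=\sqrt{1-\alpha},\qquad \theta:=1-q,\qquad \xi:=\frac{q}{1-q},\qquad\text{so that}\qquad 1+\xi=\frac1\theta\le\frac2\alpha .$$
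Error feedback goes back to Seide et al. (2014). We study the variant of Richtárik, Sokolov and Fatkhullin (2021).

> **Algorithm 1 (EF21).** Choose $x^0,g_1^0,\dots,g_n^0\in\mathbb R^d$ and a stepsize $\gamma>0$. For $t=0,\dots,T-1$:
> 1. The server sets $x^{t+1}=x^t-\gamma g^t$, where $g^t=\frac1n\sum_i g_i^t$.
> 2. Client $i$ sends $u_i^t=\mathcal C_i^t(\nabla f_i(x^{t+1})-g_i^t)$, and both sides set $g_i^{t+1}=g_i^t+u_i^t$.
>
> Output $\hat x^T$, drawn uniformly from $x^0,\dots,x^{T-1}$.

The compressors of a round are independent of the past, but may be correlated across clients.

If $f$ is $L$-smooth and $f_i$ is $L_i$-smooth, EF21 reaches $\mathbb E\|\nabla f(\hat x^T)\|^2\le\varepsilon$ in $O((L+\xi\tilde L)/\varepsilon)$ rounds. In the original analysis, $\tilde L$ is the quadratic mean of the $L_i$. Richtárik, Gasanov and Burlachenko (2023) note that a mean-square Lipschitz constant suffices. The same authors (2024) obtain $\tilde L=L_{\rm AM}:=\frac1n\sum_iL_i$ by cloning clients, and then turning the clones into weights in the proof.

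Existing tightness results concern the worst member of a function class. Huang et al. (2022) prove that a factor $1/\alpha$ is necessary when all clients share one smoothness bound. Berg Thomsen, Taylor and Dieuleveut (2026) find the exact worst-case rate of EF21 for strongly convex clients with common parameters. For unequal parameters, they treat linear compressors and state empirical laws. We know of no result that identifies the right $\tilde L$ for an individual problem.

### 1.2 Assumptions

Write $\delta_i(x,y):=\nabla f_i(y)-\nabla f_i(x)$.

**Assumption 1 (Smoothness in the mean).** The $f_i$ are differentiable, and
$$\Lambda:=\sup_{x\ne y}\frac1n\sum_{i=1}^n\frac{\|\delta_i(x,y)\|}{\|y-x\|}<\infty .$$

Under this assumption, $L$ and $L_i$ denote the least Lipschitz constants of $\nabla f$ and $\nabla f_i$, and we suppose $L>0$. The constant $L_{\rm AM}$ is a mean of suprema, while $\Lambda$ is the supremum of the mean. Directly from the definitions,
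$$L\le\Lambda\le L_{\rm AM}\le n\Lambda .$$

**Assumption 2.** The value $f^*:=\inf f$ is finite.

### 1.3 Summary of contributions

i) **The limit of cloning.** The best constant obtainable by cloning is within a factor $\sqrt{\pi/2}$ of $\Lambda$ for quadratics. In general it can equal $\sqrt n\,\Lambda$ (Theorem 1 and Example 1).

ii) **A better rate.** EF21 needs only $O((L+\xi\Lambda)/\varepsilon)$ rounds (Theorem 2). For convex clients, $\Lambda\le\sqrt{L\min\{L_{\rm AM},dL\}}$ (Proposition 3).

iii) **Optimality on each problem.** This is our main result. For every problem with convex $f$, the critical stepsize of EF21 lies between $1/(L/2+\xi\Lambda)$ and twice this value (Theorem 4). A version holds for nonconvex $f$. On strongly convex quadratics, this determines the best tuned linear rate up to universal constants (Theorem 5).

iv) **Unequal compressors and kinks.** We extend the upper bound, and for convex clients the lower bound, to client-specific $\alpha_i$ (Theorem 6). We also show that on nonsmooth problems such as quantile regression with $M$ samples, EF21 converges at the smooth rate down to subgradient norm $O(d\log M/(\alpha M))$. This holds however the samples are assigned to the clients (Theorem 7).

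## 2 EF21 Revolutions: The Argument in Four Steps

We start where the cloning argument stops. All proofs are in the appendix.

### 2.1 Step 1: Cloning as well as possible

Replace client $i$ by $N_i$ clones, let $w_i=N_i/\sum_jN_j$, and give each clone the loss $f_i/(nw_i)$. This leaves $f$ unchanged. The mean-square Lipschitz constant $L_w$ of the cloned problem satisfies
$$L_w^2=\sup_{x\neq y}\ \sum_{i=1}^n\frac{\|\delta_i(x,y)\|^2}{n^2w_i\|y-x\|^2}.\tag{2}$$
The same quantity appears in the analysis of client sampling by Tyurin et al. (2022). The most that cloning can extract from the existing analysis is therefore $L_{\rm clone}:=\inf_wL_w$, where $w$ ranges over positive weights summing to one.

**Theorem 1 (The limit of cloning).** *Under Assumption 1,*
$$\Lambda\le L_{\rm clone}\le\min\{L_{\rm AM},\sqrt n\,\Lambda\}.$$
*If every $f_i$ is quadratic, then $L_{\rm clone}\le\sqrt{\pi/2}\,\Lambda$.*

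The quadratic case is a form of the little Grothendieck inequality (Nesterov, 1998; Pisier, 2012), with cloning playing the role of a change of density. It fails when different clients are curved in different places.

**Example 1.** Let $d=1$ and $f_i'(x)=n\min\{1,\max\{0,x-i\}\}$. Client $i$ has curvature $n$ on $[i,i+1]$ and none elsewhere, so $L=\Lambda=1$ and $L_{\rm AM}=n$. Taking $x,y\in[i,i+1]$ in (2) gives $L_w^2\ge1/w_i$ for every $i$. Hence $L_{\rm clone}=\sqrt n$.

### 2.2 Step 2: Cloning anew in every round

In Example 1, the client that deserves clones depends on the current iterate. Since the weights live only in the proof, we may choose them again in every round. The best choice turns the weighted mean-square error into a squared mean:
$$\inf_w\sum_{i=1}^n\frac{\|g_i^t-\nabla f_i(x^t)\|^2}{n^2w_i}=e_t^2,\qquad\text{where}\quad e_t:=\frac1n\sum_{i=1}^n\|g_i^t-\nabla f_i(x^t)\| .$$
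Khirirat et al. (2024) use the unsquared quantity $e_t$ to analyze a normalized variant of EF21. Its square handles the original method.

**Theorem 2 (EF21 under smoothness in the mean).** *Let Assumptions 1 and 2 hold, and let $\mathcal C_i^t\in\mathbb C(\alpha)$. If $0<\gamma\le1/(L+\xi\Lambda)$, then*
$$\mathbb E\|\nabla f(\hat x^T)\|^2\le\frac{2(f(x^0)-f^*)}{\gamma T}+\frac{e_0^2}{\theta T}.$$
*Suppose also that $\|\nabla f\|^2\ge2\mu(f-f^*)$ for some $0<\mu\le L$, and that $\gamma\le1/(2L+2\xi\Lambda)$. Then $\Psi_t:=f(x^t)-f^*+\frac\gamma\theta e_t^2$ satisfies $\mathbb E\Psi_T\le(1-\gamma\mu)^T\Psi_0$.*

The first bound implies the $L_{\rm AM}$ bound of Richtárik et al. (2024), constants included. In Example 1 it lowers the round complexity from $O((1+\xi n)/\varepsilon)$ to $O((1+\xi)/\varepsilon)$. For convex clients there is a general estimate of the gain.

**Proposition 3 (Convex clients).** *If Assumption 1 holds and every $f_i$ is convex, then $\Lambda\le\sqrt{L\min\{L_{\rm AM},dL\}}$.*

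Equality holds for $n=d$ and $f_i(x)=\frac d2x_i^2$, where $L=1$, $\Lambda=\sqrt d$ and $L_{\rm AM}=d$.

### 2.3 Step 3: From the upper bound to a cycle

Could another analysis replace $\Lambda$ by something much smaller, at least on some problems? Smoothness constants depend only on differences of gradients. They are therefore unchanged by a *tilt*, which adds a linear function to each $f_i$. A stepsize rule based on such constants must work for all tilts at once.

**Definition 2 (Critical stepsize).** Fix $f_1,\dots,f_n$. A stepsize $\gamma$ is *safe* if, for every tilt, every initialization and all deterministic $\mathcal C_i^t\in\mathbb C(\alpha)$, the run of EF21 on the tilted problem satisfies $\nabla f(x^t)\to0$ or $\inf_tf(x^t)=-\infty$. The infimum of the unsafe stepsizes is denoted by $\gamma_{\rm crit}$.

For strongly convex $f$, safety simply means convergence to the minimizer. For a differentiable function $h$, define its upper curvature by
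$$L_{\rm up}(h):=\sup_{x\neq y}\frac{\langle\nabla h(y)-\nabla h(x),y-x\rangle}{\|y-x\|^2}.$$

**Theorem 4 (The critical stepsize of each problem).** *Let Assumption 1 hold, let $0<\alpha<1$, and set*
$$\gamma_*:=\frac1{L/2+\xi\Lambda}.$$

*(i) If $f$ is convex, then $\gamma_*\le\gamma_{\rm crit}\le2\gamma_*$. The $f_i$ need not be convex.*

*(ii) For any $f$ with $L_{\rm up}(f)>0$, we have $\gamma_*\le\gamma_{\rm crit}\le\big(1+2L/L_{\rm up}(f)\big)\gamma_*$.*

The factor in (ii) equals $3$ whenever the curvature of largest magnitude is positive. This covers the nonconvex experiments of Richtárik et al. (2024). They add $\lambda\sum_jx_j^2/(1+x_j^2)$ to a convex loss, so the Hessian is at least $-\frac\lambda2I$ everywhere and at least $2\lambda I$ at the origin.

The proof explains why the arithmetic mean appears. Suppose the iterates alternate between $x$ and $y$. The oscillations of $g_i^t$ that the compressor of client $i$ can sustain form a ball, with radius proportional to $\|\delta_i(x,y)\|$. The server averages these balls, and the radius of an average of balls is the arithmetic mean of their radii. Berg Thomsen et al. (2026) use adversarial two-cycles against compressed gradient descent and classical error feedback on a specific pair of quadratics. We construct such cycles for EF21 on an arbitrary problem.

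For quadratics, a tilt is only a change of variables, and we can say more.

**Theorem 5 (Quadratic problems).** *Let $f_i(x)=\frac12x^\top A_ix$ with $A_i$ symmetric, let $A=\frac1n\sum_iA_i$ have least eigenvalue $\mu>0$, and let $0<\alpha<1$.*

*(i) Every $\gamma\ge2\gamma_*$ is unsafe. With the best constant stepsize, the worst-case linear convergence factor of EF21 over $\mathbb C(\alpha)$ is $1-\Theta\big(\mu/(L+\xi\Lambda)\big)$.*

*(ii) Suppose that all $A_i\succeq0$. Consider the doubled problem $F_i(x',x'')=f_i(x')+f_i(x'')$ on $\mathbb R^{2d}$, and let $\alpha=K/(2d)<1/3$. There are a stepsize $\gamma\le2\alpha/\Lambda$ and orthogonal matrices $U_i^t$ such that EF21 with*
$$\mathcal C_i^t(z)=(U_i^t)^\top\,{\rm Top}K(U_i^tz)$$
*has a run with $\|x^t\|=1$ for all $t$.*

Doubling changes neither $L$ nor $L_{\rm clone}$. Hence, by Theorems 1 and 4, every $\gamma\le\alpha/(3\Lambda)$ is safe in the setting of (ii). The threshold thus keeps its order when the compressors are restricted to Top$K$ in rotated bases.

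### 2.4 Step 4: Unequal compressors and clients with kinks

Now let client $i$ use compressors from $\mathbb C(\alpha_i)$, with corresponding constants $q_i$ and $\xi_i$. The errors decay at different speeds, so $e_t^2$ is no longer the right potential. We use instead a bound on the total squared error that would accrue if the iterate stopped moving:
$$G_t:=\sum_{k\ge0}\Big(\sum_{i=1}^nq_i^k\,e_{t,i}\Big)^2=\sum_{i,j=1}^n\frac{e_{t,i}\,e_{t,j}}{1-q_iq_j},\qquad e_{t,i}:=\frac1n\|g_i^t-\nabla f_i(x^t)\|.\tag{3}$$
This is the observability Gramian of control theory, applied to the vector of error norms.

We also allow an additive slack, as Lan (2012) does for a single function. From here on, $\nabla f_i$ may be a fixed selection of subgradients, and $\nabla f$ is the mean of the $\nabla f_i$.

**Assumption 3.** There are constants $L>0$ and $\Lambda_\xi,\eta\ge0$ such that, for all $x,y$,
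$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2+\eta\|y-x\|,\tag{4}$$
$$\frac1n\sum_{i=1}^n\xi_i\|\delta_i(x,y)\|\le\Lambda_\xi\|y-x\|+\eta.\tag{5}$$

**Theorem 6 (Unequal compressors).** *Let $\mathcal C_i^t\in\mathbb C(\alpha_i)$, and let Assumption 3 hold.*

*(i) If Assumption 2 holds and $0<\gamma\le1/(2L+4\Lambda_\xi)$, then*
$$\mathbb E\|\nabla f(\hat x^T)\|^2\le\frac{2(f(x^0)-f^*)}{\gamma T}+\frac{2G_0}{T}+26\eta^2 .$$

*(ii) Suppose that $\eta=0$, the $f_i$ are convex and differentiable, and $L,\Lambda_\xi$ are the least valid constants. Then, with $\mathbb C(\alpha_i)$ in Definition 2,*
$$\frac1{2L+4\Lambda_\xi}\le\gamma_{\rm crit}\le\frac{12}{2L+4\Lambda_\xi}.$$

*(iii) The term of order $\eta^2$ is necessary. For each $\alpha$ and $\eta>0$, there is a one-client problem satisfying Assumptions 2 and 3 on which every stepsize admits a run with $\|\nabla f(x^t)\|\ge\eta/2$ for all $t$.*

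Part (i) also covers partial participation. A client that is active with probability $p_i$, independently of the past and of its compressor, effectively uses a compressor from $\mathbb C(p_i\alpha_i)$. No relation among the $p_i$ is needed, whereas the corresponding theorem of Richtárik et al. (2024) requires $p_{\min}>(1-\alpha)p_{\max}$.

The slack lets us treat nonsmooth losses, on which EF21 can fail badly: it can diverge on $\|x\|_1$ (Islamov, As and Fatkhullin, 2025). When the kinks come from random data, however, a step of length $r$ crosses the kinks of only an $O(r)$ fraction of the samples, up to sampling error. The mean change of the sample gradients is then $O(r)$, although their root-mean-square change can be of order $\sqrt r$.

To make this precise, let $z_1,\dots,z_M$ be i.i.d. with law $P$. Split them into $n$ groups of equal size in any way, possibly depending on the data, and let $f_i$ be the average of $\ell(\cdot\,;z_j)$ over group $i$. Let each $\ell(\cdot\,;z)\ge0$ be the sum of a convex function and a $C^1$ function. Suppose there is a suitably measurable class of sets $\{S_x:x\in\mathbb R^d\}$, of VC dimension at most $v$, such that
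$$\|\nabla\ell(y;z)-\nabla\ell(x;z)\|\le L_0\|y-x\|+B\,\mathbf 1[z\in S_x\triangle S_y],\qquad P(S_x\triangle S_y)\le\rho\|y-x\|.\tag{6}$$

**Theorem 7 (Random kinks).** *In this setting, fix $p\in(0,1)$ and put*
$$\Lambda_0:=L_0+2B\rho,\qquad\eta_0:=\frac{4B\big(2v\ln(2M+1)+\ln(4/p)\big)}M .$$
*With probability at least $1-p$ over the samples, the following holds for every split. EF21 with $\mathcal C_i^t\in\mathbb C(\alpha)$, $g_i^0=\nabla f_i(x^0)$ and $\gamma=\alpha/(8\Lambda_0)$ satisfies*
$$\mathbb E\|\nabla f(\hat x^T)\|^2\le\frac{16\Lambda_0(f(x^0)-f^*)}{\alpha T}+\frac{104\,\eta_0^2}{\alpha^2}.$$

**Example 2 (Quantile regression).** Let $z=(\phi,\zeta)$, where $\|\phi\|\le1$ and the conditional density of $\zeta$ given $\phi$ is at most $\rho$. Take the pinball loss at level $\tau$ plus any nonnegative $L_0$-smooth regularizer $R$, so that
$$\nabla\ell(x;z)=\big(\mathbf 1[\zeta\le\phi^\top x]-\tau\big)\phi+\nabla R(x).$$
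Then (6) holds with $S_x=\{\zeta\le\phi^\top x\}$, $B=1$ and $v=d+1$. Here $L_{\rm AM}=\infty$, so the smooth theory of EF21 gives no guarantee.

## 3 Scope of the Results

Our results are theoretical, and we report no experiments. The lower bounds concern EF21 with a constant stepsize and arbitrary initial estimates $g_i^0$, against a whole class of compressors. This is the setting of the standard EF21 theorems. They do not exclude better guarantees for one fixed compressor, such as those known for Top$K$ when features are rare (Richtárik et al., 2023; 2024). Theorem 4(ii) leaves a gap when the negative curvature of $f$ is much larger than its positive curvature.

## References

- D. Berg Thomsen, A. Taylor, A. Dieuleveut (2026). A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.
- S. Boucheron, O. Bousquet, G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.
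- X. Huang, Y. Chen, W. Yin, K. Yuan (2022). Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.
- R. Islamov, Y. As, I. Fatkhullin (2025). Safe-EF: Error feedback for nonsmooth constrained optimization. arXiv:2505.06053.
- S. Khirirat, A. Sadiev, A. Riabinin, E. Gorbunov, P. Richtárik (2024). Error feedback under $(L_0,L_1)$-smoothness: Normalization and momentum. arXiv:2410.16871.
- G. Lan (2012). An optimal method for stochastic composite optimization. *Mathematical Programming* 133.
- Z. Li, H. Bao, X. Zhang, P. Richtárik (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*.
- Yu. Nesterov (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software* 9.
- Yu. Nesterov (2018). *Lectures on Convex Optimization*. Springer.
- G. Pisier (2012). Grothendieck's theorem, past and present. *Bulletin of the AMS* 49.
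- P. Richtárik, I. Sokolov, I. Fatkhullin (2021). EF21: A new, simpler, theoretically better, and practically faster error feedback. arXiv:2106.05203.
- P. Richtárik, E. Gasanov, K. Burlachenko (2023). Error feedback shines when features are rare. arXiv:2305.15264.
- P. Richtárik, E. Gasanov, K. Burlachenko (2024). Error feedback reloaded: From quadratic to arithmetic mean of smoothness constants. arXiv:2402.10774.
- F. Seide, H. Fu, J. Droppo, G. Li, D. Yu (2014). 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*.
- A. Tyurin, L. Sun, K. Burlachenko, P. Richtárik (2022). Sharper rates and flexible framework for nonconvex SGD with client and data sampling. arXiv:2206.02275.

## A Basic Results and Lemmas

Put $r_t:=\|x^{t+1}-x^t\|$ and $\Delta_{t,i}:=\frac1n\|\delta_i(x^t,x^{t+1})\|$. Let $\mathbb E_t$ denote expectation over the compressors of round $t$, given the past. The past determines $x^{t+1}$.

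We use one standard fact: if $h$ is convex and differentiable, the least Lipschitz constant of $\nabla h$ equals $L_{\rm up}(h)$ (Nesterov, 2018, Theorem 2.1.5).

### A.1 Optimal weights

**Lemma 1** (Richtárik et al., 2024, Lemma 1)**.** *For $c_1,\dots,c_n\ge0$, we have $\inf_w\sum_ic_i^2/w_i=(\sum_ic_i)^2$.*

*Proof.* Cauchy–Schwarz gives the lower bound. It is approached by $w_i\propto c_i+\epsilon$ as $\epsilon\downarrow0$. ∎

### A.2 Descent lemma

**Lemma 2** (Li et al., 2021, for $\eta=0$)**.** *If (4) holds, then*
$$f(x^{t+1})\le f(x^t)-\frac\gamma2\|\nabla f(x^t)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)r_t^2+\frac\gamma2e_t^2+\eta r_t .$$

*Proof.* In (4), substitute $-2\langle\nabla f(x^t),g^t\rangle=\|g^t-\nabla f(x^t)\|^2-\|\nabla f(x^t)\|^2-\|g^t\|^2$. Then use $\|g^t-\nabla f(x^t)\|\le e_t$ and $\|g^t\|=r_t/\gamma$. ∎

### A.3 Products of errors

**Lemma 3.** *If $\mathcal C_i^t\in\mathbb C(\alpha_i)$ for every $i$, then for all $i,j$,*
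$$\mathbb E_t[e_{t+1,i}\,e_{t+1,j}]\le q_iq_j(e_{t,i}+\Delta_{t,i})(e_{t,j}+\Delta_{t,j}).$$

*Proof.* Let $z=\nabla f_i(x^{t+1})-g_i^t$. Then $g_i^{t+1}-\nabla f_i(x^{t+1})=\mathcal C_i^t(z)-z$ and $\|z\|\le n(e_{t,i}+\Delta_{t,i})$. Hence $\mathbb E_te_{t+1,i}^2\le q_i^2(e_{t,i}+\Delta_{t,i})^2$. Cauchy–Schwarz completes the proof, without any independence across clients. ∎

## B Proof of Theorem 1 (The Limit of Cloning)

Applying Lemma 1 to each pair $(x,y)$ in (2) gives $L_w\ge\Lambda$. Also $L_w^2\le\sum_iL_i^2/(n^2w_i)$, so Lemma 1 gives $L_{\rm clone}\le L_{\rm AM}$. For uniform weights, the inequality $\sum_i\|\delta_i\|^2\le(\sum_i\|\delta_i\|)^2$ gives $L_w\le\sqrt n\,\Lambda$.

Now let $f_i$ have constant Hessian $A_i$, and let $X$ range over the compact convex set of positive semidefinite matrices with unit trace. The function $\sum_i{\rm tr}(A_i^2X)/(n^2w_i)$ is convex in $w$ and linear in $X$. By Sion's minimax theorem and Lemma 1,
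$$L_{\rm clone}^2=\inf_w\max_X\sum_i\frac{{\rm tr}(A_i^2X)}{n^2w_i}=\max_X\Big(\frac1n\sum_i\sqrt{{\rm tr}(A_i^2X)}\Big)^2 .$$
Fix a maximizer $X$, and let $Z\sim\mathcal N(0,X)$. For each $i$, the variable $\|A_iZ\|^2$ is distributed as $\sum_k\sigma_k^2Z_k^2$, where the $Z_k$ are standard normal and $\sigma^2:=\sum_k\sigma_k^2={\rm tr}(A_i^2X)$. Cauchy–Schwarz gives $\sigma(\sum_k\sigma_k^2Z_k^2)^{1/2}\ge\sum_k\sigma_k^2|Z_k|$, so $\mathbb E\|A_iZ\|\ge\sqrt{2/\pi}\,\sigma$. Therefore
$$\sqrt{2/\pi}\,L_{\rm clone}\le\mathbb E\,\frac1n\sum_i\|A_iZ\|\le\Lambda\,\mathbb E\|Z\|\le\Lambda .\qquad∎$$

## C Proofs of Theorem 2 and Proposition 3

### C.1 A lemma

**Lemma 4.** *Under Assumption 1, if $\mathcal C_i^t\in\mathbb C(\alpha)$, then*
$$\mathbb E_te_{t+1}^2\le(1-\theta)e_t^2+\theta\xi^2\Lambda^2r_t^2 .$$

*Proof.* Summing Lemma 3 over $i,j$ and using $\sum_i\Delta_{t,i}\le\Lambda r_t$ gives $\mathbb E_te_{t+1}^2\le q^2(e_t+\Lambda r_t)^2$. Now use $(e_t+\Lambda r_t)^2\le e_t^2/q+\Lambda^2r_t^2/\theta$ and $q^2/\theta=\theta\xi^2$. The case $q=0$ is trivial. ∎

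### C.2 Main result

Let $\Phi_t:=f(x^t)-f^*+\frac\gamma{2\theta}e_t^2$. Lemma 2 with $\eta=0$ and Lemma 4 give
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac\gamma2\|\nabla f(x^t)\|^2-\frac{1-\gamma L-(\gamma\xi\Lambda)^2}{2\gamma}r_t^2 .$$
Since $\gamma L+\gamma\xi\Lambda\le1$, the last fraction is nonnegative. Take expectations, sum over $t<T$, and divide by $\gamma T/2$. ∎

### C.3 Main result for Polyak–Łojasiewicz functions

The same two lemmas and the Polyak–Łojasiewicz inequality give
$$\mathbb E_t\Psi_{t+1}\le(1-\gamma\mu)(f(x^t)-f^*)+\Big(1-\frac\theta2\Big)\frac\gamma\theta e_t^2-\frac{1-\gamma L-2(\gamma\xi\Lambda)^2}{2\gamma}r_t^2 .$$
Since $\gamma(L+\xi\Lambda)\le1/2$, the last fraction is nonnegative. Moreover, $\mu/\theta\le(1+\xi)L\le L+\xi\Lambda$, so $\gamma\mu\le\theta/2$. Thus $\mathbb E_t\Psi_{t+1}\le(1-\gamma\mu)\Psi_t$. ∎

### C.4 Convex clients

Mollification preserves convexity and does not increase $L$ or any $L_i$. The mollified gradients converge pointwise. We may therefore assume that $f_i\in C^2$.

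Let $H_i=\nabla^2f_i(x)\succeq0$, and let $u$ be a unit vector. Since $\|H_iu\|^2\le\|H_i\|\,u^\top H_iu$, Cauchy–Schwarz gives
$$\Big(\frac1n\sum_i\|H_iu\|\Big)^2\le\Big(\frac1n\sum_i\|H_i\|\Big)\,u^\top\nabla^2f(x)u .$$
The second factor is at most $L$. The first is at most $L_{\rm AM}$, and also at most ${\rm tr}\,\nabla^2f(x)\le dL$. Integrating along a segment proves Proposition 3. ∎

## D Proof of Theorem 4 (The Critical Stepsize)

### D.1 Two lemmas

Both lemmas allow unequal $\alpha_i$. Define
$$a_i:=\frac{1+q_i^2}{2\alpha_i},\qquad b_i:=\frac{q_i}{\alpha_i}=\frac{\xi_i}{1+q_i}.$$
Then $a_i+b_i=\frac12+\xi_i$ and $a_i^2-b_i^2=\frac14$. Expanding the squares shows that, for all vectors $p$ and $\delta$,
$$\|p-\delta/2\|^2-q_i^2\|p+\delta/2\|^2=\alpha_i\big(\|p-a_i\delta\|^2-b_i^2\|\delta\|^2\big).\tag{7}$$

**Lemma 5 (Two-cycles).** *Let $x\ne y$, $s=y-x$, $\delta_i=\delta_i(x,y)$ and $\bar\delta=\frac1n\sum_i\delta_i$. Suppose that*
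$$\Big\|\frac s\gamma-\frac1n\sum_ia_i\delta_i\Big\|\le\frac1n\sum_ib_i\|\delta_i\|.\tag{8}$$
*If $\bar\delta\ne0$, or if (8) is strict, then $\gamma$ is unsafe.*

*Proof.* By (8), there is a vector $u$ with $\|u\|\le1$ such that the vectors $p_i:=a_i\delta_i+b_i\|\delta_i\|u$ have mean $s/\gamma$. By (7),
$$\|p_i-\delta_i/2\|\le q_i\|p_i+\delta_i/2\|.\tag{9}$$
Tilt each $f_i$ so that $\nabla f_i(y)=\delta_i/2$ and $\nabla f_i(x)=-\delta_i/2$. Set $(x^t,g_i^t)=(x,-p_i)$ for even $t$, and $(x^t,g_i^t)=(y,p_i)$ for odd $t$.

The server recursion holds because the $p_i$ have mean $s/\gamma$. On arrival at $y$, the compressor of client $i$ receives $p_i+\delta_i/2$ and must return $2p_i$. Its error is $p_i-\delta_i/2$, which (9) permits. On arrival at $x$, all signs are reversed. Letting each compressor be the identity on all other inputs, we obtain a periodic run with $\nabla f(x^t)=\pm\bar\delta/2$. This settles the case $\bar\delta\ne0$.

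Suppose now that $\bar\delta=0$ and (8) is strict. Then $\|u\|<1$, and some client has $b_i\delta_i\ne0$. For this client, (9) is strict. Add a further small term $\langle c,\cdot\rangle$ with $c\neq0$ to its loss, keeping all $x^t$ and $g_j^t$ as before. Its compressor inputs and errors move by $\|c\|$, so the run remains admissible. Now $\nabla f(x^t)=c/n\ne0$ for all $t$. ∎

**Lemma 6.** *Let Assumption 1 hold. Suppose that all $\alpha_i$ are equal, or that all $f_i$ are convex. Put*
$$\Gamma:=\frac1{\gamma_{\rm crit}},\qquad h:=\frac1n\sum_i\Big(\frac12+\xi_i\Big)f_i,\qquad\Lambda_b:=\sup_{x\ne y}\frac1n\sum_i\frac{b_i\|\delta_i(x,y)\|}{\|y-x\|}.$$
*Then $\Gamma\ge L_{\rm up}(h)$. If $f$ is convex, then also $\Gamma\ge\Lambda_b$.*

*Proof.* Let $0<\lambda<L_{\rm up}(h)$. The continuous function $\frac\lambda2\|\cdot\|^2-h$ is not convex, and hence not midpoint convex. So there are $z$ and $u_0$ such that
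$$\psi(u):=h(z+u)+h(z-u)-\lambda\|u\|^2$$
satisfies $\psi(u_0)>\psi(0)$. A maximizer $u$ of $\psi$ on the ball $\|u\|\le\|u_0\|$ is nonzero, and $\nabla\psi(u)$ is a nonnegative multiple of $u$. For $x=z-u$ and $y=z+u$, this says that
$$\frac1n\sum_i(a_i+b_i)\delta_i=\lambda's\qquad\text{for some }\lambda'\ge\lambda .$$
By the triangle inequality, (8) holds with $\gamma=1/\lambda'$.

We check that $\bar\delta\ne0$. If the $\alpha_i$ are equal, then $\bar\delta$ is a positive multiple of $s$. If the $f_i$ are convex, then the numbers $\langle\delta_i,s\rangle$ are nonnegative and not all zero. Lemma 5 now gives $\Gamma\ge\lambda$, which proves the first claim.

For the second claim, we may assume $\Lambda_b>L_{\rm up}(h)$. Take $\lambda$ strictly between these numbers. Under either hypothesis, both $h_a:=\frac1n\sum_ia_if_i$ and $h-h_a$ are convex, so $L_{\rm up}(h_a)<\lambda$. Thus $\frac\lambda2\|\cdot\|^2-h_a$ is convex with upper curvature at most $\lambda$, and its gradient is $\lambda$-Lipschitz. Since $\lambda<\Lambda_b$, some pair $x\neq y$ satisfies
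$$\Big\|\lambda s-\frac1n\sum_ia_i\delta_i\Big\|\le\lambda\|s\|<\frac1n\sum_ib_i\|\delta_i\| .$$
By Lemma 5, $\Gamma\ge\lambda$. Let $\lambda\uparrow\Lambda_b$. ∎

### D.2 Main result

*Every $\gamma<\gamma_*$ is safe.* Consider any tilt and any deterministic run. By $L$-smoothness and $\|g^t-\nabla f(x^t)\|\le e_t$,
$$f(x^{t+1})\le f(x^t)-\Big(\frac1\gamma-\frac L2\Big)r_t^2+e_tr_t,\qquad e_tr_t\le\frac{e_t^2}{2\xi\Lambda}+\frac{\xi\Lambda}2r_t^2 .$$
By Lemma 4, the quantity $V_t:=f(x^t)+e_t^2/(2\theta\xi\Lambda)$ therefore satisfies
$$V_{t+1}\le V_t-\Big(\frac1\gamma-\frac1{\gamma_*}\Big)r_t^2 .$$
If $\inf_tf(x^t)>-\infty$, then $r_t\to0$. Lemma 4 then gives $e_t\to0$, and so $\|\nabla f(x^t)\|\le r_t/\gamma+e_t\to0$.

*Upper bound in (i).* We drop the index from $a_i$ and $b_i$. Since $L_{\rm up}(f)=L$, Lemma 6 gives
$$\Gamma\ge\Gamma_0:=\max\{(a+b)L,\ b\Lambda\}.$$
As $a+b=\frac{1+q}{2(1-q)}$ and $\xi=(1+q)b$, we obtain
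$$\frac1{\gamma_*}=\frac L2+\xi\Lambda\le(1-q)\Gamma_0+(1+q)\Gamma_0=2\Gamma_0 .\tag{10}$$

*Upper bound in (ii).* Let $\nu=L/L_{\rm up}(f)\ge1$. Lemma 6 gives $(a+b)L\le\nu\Gamma$. Hence $L/2\le(1-q)\nu\Gamma$. Since $(1+q)a\le a+b$, also $(1+q)aL\le\nu\Gamma$.

If $0<\lambda<b\Lambda-aL$, then some pair satisfies
$$\|\lambda s-a\bar\delta\|\le(\lambda+aL)\|s\|<\frac bn\sum_i\|\delta_i\| .$$
By Lemma 5, it follows that $b\Lambda\le\Gamma+aL$. Altogether,
$$\frac L2+\xi\Lambda\le(1-q)\nu\Gamma+(1+q)\Gamma+\nu\Gamma\le(1+2\nu)\Gamma .\qquad∎$$

## E Proof of Theorem 5 (Quadratic Problems)

### E.1 All large stepsizes fail

Let $\gamma\ge2\gamma_*$ and $\lambda=1/\gamma$. By (10), $\lambda\le\Gamma_0$. There are three cases.

- **$\lambda\le L/2$.** Use identity compressors and $g_i^0=\nabla f_i(x^0)$. This is gradient descent, which does not converge from a top eigenvector of $A$.
- **$L/2<\lambda\le(\frac12+\xi)L$.** Choose $\alpha'\ge\alpha$ whose constant $\xi'$ satisfies $(\frac12+\xi')L=\lambda$. For a top eigenvector $s$ of $A$, condition (8) holds with the constants of $\alpha'$, and $\mathbb C(\alpha')\subseteq\mathbb C(\alpha)$.
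- **$(\frac12+\xi)L<\lambda\le b\Lambda$.** Let $s$ be a unit vector attaining $\Lambda$. Since $0\preceq aA\preceq\lambda I$, we have $\|\lambda s-aAs\|\le\lambda\le b\Lambda$, which is (8).

In the last two cases $\bar\delta=As\ne0$, so Lemma 5 applies. The tilt can be removed by subtracting the tilted minimizer from $x^t$, and the local gradients at that minimizer from $g_i^t$.

For $\gamma<2\gamma_*$, gradient descent started at a bottom eigenvector has convergence factor $|1-\gamma\mu|\ge1-4\mu/(L+\xi\Lambda)$. The matching upper bound is Theorem 2 with $\gamma=1/(2L+2\xi\Lambda)$. ∎

### E.2 Top$K$ in rotated bases

Let $s$ be a unit vector attaining $\Lambda$, and put $m_i=A_is$. Since $0\preceq A\preceq\Lambda I$, we have $\|\Lambda s-As\|\le\Lambda$. By continuity, there is $\kappa\ge\Lambda$ for which $u:=(\kappa s-As)/\Lambda$ is a unit vector. The vectors $p_i:=m_i+\|m_i\|u$ have mean $\kappa s$.

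We have $\langle u,s\rangle\ge0$ and $\langle m_i,s\rangle\ge0$. The component of $u$ orthogonal to $s$ has norm at most $\|(A-\frac\Lambda2I)s\|/\Lambda\le\frac12$. Thus $\langle m_i,u\rangle\ge-\|m_i\|/2$, and
$$\|p_i\|^2=2\langle p_i,m_i\rangle\ge\|m_i\|^2 .\tag{11}$$

Identify $\mathbb R^{2d}$ with complex $d$-space, so that $\nabla F_i(x)=A_ix$. Choose a complex number $\omega$ with $|\omega|=1$ and $|1-\omega|^2=2\alpha$, and let $c=1/(1-\bar\omega)$. Then ${\rm Re}\,c=\frac12$ and $|c|^2=1/(2\alpha)$. Define
$$\gamma=\frac{2\alpha}\kappa,\qquad x^t=\omega^ts,\qquad g_i^t=\omega^tc\,p_i .$$
The server recursion holds because $(\omega-1)(1-\bar\omega)=-2\alpha$.

For $t\ge1$, the required message is $g_i^t-g_i^{t-1}=\omega^tp_i$. The compressor input is this message plus the remainder $\omega^t(m_i-cp_i)$. By (11), the real inner product of the message and the remainder is $\langle p_i,m_i\rangle-\frac12\|p_i\|^2=0$. If $p_i=0$, both vanish and there is nothing to check. Otherwise, (11) and $\alpha<1/3$ give
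$$\|m_i-cp_i\|^2=\|m_i\|^2+\Big(|c|^2-\frac12\Big)\|p_i\|^2\le\Big(\frac1{2\alpha}+\frac12\Big)\|p_i\|^2<\frac{2d-K}K\|p_i\|^2 .$$
Choose an orthogonal matrix that maps the message to a multiple of the indicator of the first $K$ coordinates, and the remainder to a multiple of the indicator of the other $2d-K$ coordinates. By the last inequality, the first $K$ entries of the rotated input are strictly the largest in magnitude. Hence Top$K$ in this basis returns exactly the required message. ∎

## F Proof of Theorem 6 (Unequal Compressors)

### F.1 A lemma

**Lemma 7.** *Let $D_t:=\sum_i\xi_i\Delta_{t,i}$. The potential (3) satisfies*
$$\mathbb E_tG_{t+1}\le G_t-\frac12e_t^2+3D_t^2 .$$

*Proof.* Put
$$Q_{ij}:=\frac{q_iq_j}{1-q_iq_j}=\frac1{1-q_iq_j}-1=\frac{\xi_i\xi_j}{1+\xi_i+\xi_j}.$$
By Lemma 3,
$$\mathbb E_tG_{t+1}\le\sum_{i,j}Q_{ij}e_{t,i}e_{t,j}+2\sum_{i,j}Q_{ij}\Delta_{t,i}e_{t,j}+\sum_{i,j}Q_{ij}\Delta_{t,i}\Delta_{t,j}.$$
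The first term equals $G_t-e_t^2$. Since $Q_{ij}\le\xi_i$, the second is at most $2D_te_t\le\frac12e_t^2+2D_t^2$. Since $Q_{ij}\le\xi_i\xi_j$, the third is at most $D_t^2$. ∎

### F.2 Main result

*(i)* By (5), $3D_t^2\le3(\Lambda_\xi r_t+\eta)^2\le4\Lambda_\xi^2r_t^2+12\eta^2$. Also $\eta r_t\le r_t^2/(4\gamma)+\gamma\eta^2$. For $\Phi_t:=f(x^t)+\gamma G_t$, Lemmas 2 and 7 give
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\frac\gamma2\|\nabla f(x^t)\|^2-\frac{1-2\gamma L-(4\gamma\Lambda_\xi)^2}{4\gamma}r_t^2+13\gamma\eta^2 .\tag{12}$$
The fraction multiplying $r_t^2$ is nonnegative because $2\gamma L+4\gamma\Lambda_\xi\le1$. Take expectations, sum over $t<T$, and divide by $\gamma T/2$.

*(ii)* Inequality (12) with $\eta=0$ holds for every tilt, so every $\gamma\le1/(2L+4\Lambda_\xi)$ is safe. Conversely, each $f_i$ is convex with upper curvature at most $nL$, so Assumption 1 holds and Lemma 6 applies. Since $h-f/2$ is convex, $\Gamma\ge L/2$. Since $b_i\ge\xi_i/2$, also $\Gamma\ge\Lambda_\xi/2$. Hence $2L+4\Lambda_\xi\le12\Gamma$.

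*(iii)* Let $n=1$ and $f(x)=\frac J2|x_1|+\frac12x_2^2$, where $J=\eta/\max\{1,\xi\}$. Assumption 3 holds with $L=1$ and $\Lambda_\xi=\xi$. Given $\gamma$, alternate between the two states
$$x^\pm=(\pm\gamma aJ/2,\ bJ),\qquad g^\pm=(\pm aJ,\ 0).$$
The server recursion holds, and $\nabla f(x^\pm)=(\pm J/2,\ bJ)$. The squared norms of the compressor error and input are $J^2((a-\frac12)^2+b^2)$ and $J^2((a+\frac12)^2+b^2)$, respectively. By (7) with $p=a$ and $\delta=1$,
$$\Big(a-\frac12\Big)^2-q^2\Big(a+\frac12\Big)^2=-\alpha b^2 .$$
So the ratio of the two squared norms is exactly $q^2$, and the run is admissible. Finally, $\|\nabla f(x^\pm)\|\ge J\max\{\frac12,b\}\ge\eta/2$. ∎

## G Proof of Theorem 7 (Random Kinks)

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). It states the following. If a class of sets cuts out at most $N$ subsets from any $2M$ points, then with probability at least $1-p$, every set $S$ in the class satisfies
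$$P_M(S)-P(S)\le2\sqrt{c\,P_M(S)},\qquad c:=\frac{\ln N+\ln(4/p)}M,$$
where $P_M$ is the empirical measure. Since $2\sqrt{cP_M(S)}\le P_M(S)/2+2c$, this implies $P_M(S)\le2P(S)+4c$.

By Sauer's lemma, we may take $N=(2M+1)^{2v}$ for the class $\{S_x\triangle S_y\}$. On the resulting event, the triangle inequality and (6) give, for every split and all $x,y$,
$$\|\nabla f(y)-\nabla f(x)\|\le\frac1n\sum_i\|\delta_i(x,y)\|\le L_0\|y-x\|+B\,P_M(S_x\triangle S_y)\le\Lambda_0\|y-x\|+\eta_0 .$$
Because $f$ is the sum of a convex function and a $C^1$ function,
$$f(y)-f(x)=\int_0^1\langle\nabla f(x+\tau(y-x)),y-x\rangle\,d\tau .$$
Hence Assumption 3 holds with $L=\Lambda_0$, $\Lambda_\xi=\xi\Lambda_0$ and $\eta=2\eta_0/\alpha$. Moreover, $2L+4\Lambda_\xi\le8\Lambda_0/\alpha$, $G_0=0$ and $f\ge0$. Theorem 6(i) now gives the claim. ∎
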